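\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,latexsym}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Lip}{\mathop{\rm Lip}\nolimits}

\begin{document}
\title{Entropy bounds for neural network approximation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Petrova and Wojtaszczyk which
bounds from below, in terms of entropy numbers, the error of approximating a compact set
by feed-forward neural networks of width $W$ and depth $\ell$ with a Lipschitz activation
function. The proof consists of one induction and one subdivision of the cube of
parameters. It needs neither Lipschitz widths nor a separate induction for the size of
the hidden layers.
\end{abstract}

\section{Introduction}
\label{S1}
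A given number $n$ of parameters can be spent on a wide neural network (NN) or on a deep
one, and one would like to know how this choice limits the accuracy that can be reached.
Petrova and Wojtaszczyk \cite[Theorem 4.1]{PW3} answered this question for feed-forward
NNs of width $W$ and depth $\ell$ whose activation function is Lipschitz and whose
parameters lie in $[-w,w]$. They showed that if the entropy numbers of a compact set
$\mathcal K$ are at least of order $\psi(m)=m^{-\alpha}[\log_2m]^\beta$ or
$\psi(m)=[\log_2m]^{-\alpha}$, then the worst error of such NNs on $\mathcal K$ is at
least of order
$$
\psi\big(n\ell\log_2(W(w+1))\big).
$$
In particular, when $w$ grows polynomially in $n$, networks of bounded depth can improve
on the entropy rate by logarithmic factors at most.

In this paper, we give a simpler proof of that theorem. The argument in \cite{PW3} has
three parts. A first induction bounds the size of the hidden layers. This bound is
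inserted into a second recursion, whose solution is a Lipschitz constant for the
dependence of the output on the parameters. The conclusion is then imported from a
Carl-type inequality \cite[Theorem 9]{PW2} for the Lipschitz widths of \cite{PW1}.

Our main observation is that the first part is unnecessary. We follow the values of the
neurons \emph{before} the activation is applied. Whatever the activation is, these values
vanish when all parameters are zero, and so their Lipschitz constant already bounds their
size. Only one quantity is left to track, and each layer multiplies it by at most
$2LW(w+1)$, where $L$ depends only on the activation. There is no recursion to solve and no
sum over the layers. In place of the third part, we round every parameter to about
$\ell\log_2(W(w+2))$ bits and check that this costs at most half of the corresponding
entropy number. The resulting inequality, Theorem \ref{half}, treats both rates $\psi$
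and all architectures at once. It also applies to entropy numbers that decay irregularly.

The general scheme, a Lipschitz estimate followed by rounding, is classical, see
\cite[Chapter 14]{AB}, \cite[Lemma 5]{SH} and \cite{BGKP,GBGR,OB}. Our inequality
(\ref{round}) is an instance of \cite[Lemma 3.1(ii)]{PW1} and of \cite[Lemma 2]{MX}, and
the number of bits is chosen from a target accuracy in \cite{GBGR} and
\cite[Proposition 3]{MX} as well. For unbounded activations, the proofs of the Lipschitz
estimate known to us bound the hidden layers separately. They then either solve a second
recursion \cite{PW2,PW3}, or change one layer or one weight at a time, which requires in
addition the Lipschitz constant of the network with respect to its input
\cite[Lemma 5]{SH}, \cite[Proposition 13.1]{PZ}. These are the steps we remove. What we
use instead are two elementary facts familiar from Lipschitz algebras \cite{We}: the
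product rule, and the control of a function that vanishes at a base point by its
Lipschitz constant. None of the cited results is assumed below.

We fix the notation in \S\ref{S2}, prove the Lipschitz estimate in \S\ref{S3}, and deduce
the lower bounds in \S\ref{S4}.

\section{Preliminaries}
\label{S2}
Throughout, $\Omega=[0,1]^d$, and $X$ is a Banach space containing $C(\Omega)$, with
$\|g\|_X\le c_0\|g\|_{C(\Omega)}$ for all $g\in C(\Omega)$. We write $A\gtrsim B$ if
$A\ge cB$, and $A\asymp B$ if $A\gtrsim B\gtrsim A$. The constant $c>0$ may depend on $d$,
$X$, the activation function, the set $\mathcal K$ and the exponents $\alpha,\beta$, but
never on $W$, $\ell$ or $w$.

\subsection{Entropy numbers}
For a compact set $\mathcal K\subset X$ and an integer $m\ge0$, the entropy number
$\epsilon_m(\mathcal K)_X$ is the infimum of the radii $\epsilon$ such that some $2^m$
balls in $X$ of radius $\epsilon$ cover $\mathcal K$.

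\subsection{Neural networks}
Let $\sigma:\mathbb R\to\mathbb R$ be a Lipschitz function, and fix $L\ge1$ such that
$$
|\sigma(0)|\le L,\qquad |\sigma(t)-\sigma(t')|\le L|t-t'|,\quad t,t'\in\mathbb R.
$$
The output of an NN of width $W\ge1$ and depth $\ell\ge1$ is the function on $\Omega$
given by
$$
\Phi(y):=A^{(\ell)}\circ\bar\sigma\circ A^{(\ell-1)}\circ\dots\circ\bar\sigma\circ A^{(0)}.
$$
Here $\bar\sigma$ applies $\sigma$ to each coordinate, and the maps
$A^{(0)}:\mathbb R^d\to\mathbb R^W$, $A^{(j)}:\mathbb R^W\to\mathbb R^W$ for $0<j<\ell$,
and $A^{(\ell)}:\mathbb R^W\to\mathbb R$ are affine. The vector $y\in\mathbb R^n$ lists
their weights and biases, so that
\begin{equation}
\label{count}
n=(d+2)W+1+(\ell-1)W(W+1)\le(d+3)W^2\ell.
\end{equation}
Thus $n\asymp W^2\ell$ for $\ell>1$ and $n\asymp W$ for $\ell=1$. Given $w>0$, we set
$\Sigma(W,\ell,\sigma;w):=\Phi([-w,w]^n)$. The quantity to be estimated is
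$$
E:=E(\mathcal K,\Sigma(W,\ell,\sigma;w))_X
:=\sup_{f\in\mathcal K}\ \inf_{y\in[-w,w]^n}\|f-\Phi(y)\|_X.
$$

\section{The output is a Lipschitz function of the parameters}
\label{S3}
For a real function $g$ on $[-w,w]^n$, let $\Lip(g)$ be its Lipschitz constant with
respect to the norm $\|y\|_\infty:=\max_i|y_i|$. We use the product rule
$\Lip(gh)\le\Lip(g)\sup|h|+\Lip(h)\sup|g|$.

\begin{theorem}
\label{lip}
For all $y,y'\in[-w,w]^n$ we have
$$
\|\Phi(y)-\Phi(y')\|_X\le L_n\|y-y'\|_\infty,\qquad L_n:=c_0(d+1)[2LW(w+1)]^\ell.
$$
\end{theorem}
\noindent{\bf Proof:}
Fix $x\in\Omega$. By the \emph{pre-activations of layer $j$} we mean the coordinates of
$A^{(j)}\circ\bar\sigma\circ\dots\circ\bar\sigma\circ A^{(0)}(x)$, regarded as functions of
$y\in[-w,w]^n$. They all vanish at $y=0$, because then $A^{(j)}=0$. Those of layer $0$ are
$(d+1)$-Lipschitz, since $x\in[0,1]^d$.

Suppose that the pre-activations $u_1,\dots,u_W$ of some layer are $M$-Lipschitz, where
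$M\ge1$. From $u_i(0)=0$ we get $|u_i|\le wM$, and hence $|\sigma(u_i)|\le L(1+wM)$. A
pre-activation of the next layer has the form $v=b+\sum_{i=1}^Wa_i\sigma(u_i)$, where $b$
and the $a_i$ are coordinates of $y$. By the product rule,
\begin{equation}
\label{step}
\Lip(v)\le1+W\big(L(1+wM)+wLM\big)\le2LW(w+1)\,M,
\end{equation}
where the last inequality uses $1+LW\le2LWM$. After $\ell$ such steps we reach the
pre-activation of layer $\ell$, which is $\Phi(y)(x)$. Taking the supremum over $x$ and
using $\|\cdot\|_X\le c_0\|\cdot\|_{C(\Omega)}$ gives the claim.
\hfill$\Box$

\begin{remark}
The same proof, and everything that follows, applies when each neuron has its own
activation function, as long as one constant $L$ serves for all of them. The condition
$LW\ge2$ imposed in {\rm\cite{PW3}} is not needed.
\end{remark}

\section{Lower bounds for the approximation error}
\label{S4}
We first compare $E$ with a single entropy number, assuming only that the entropy numbers
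decay no faster than some power.

\begin{theorem}
\label{half}
Let $\mathcal K\subset X$ be compact, and suppose that for some $r>0$ we have
$\epsilon_m(\mathcal K)_X\ge m^{-r}$ for all $m\ge2$. Then there is a constant
$C=C(r,d,L,c_0)\ge1$ such that, for all $W,\ell\ge1$ and $w>0$,
$$
E\ge\tfrac12\,\epsilon_{kn}(\mathcal K)_X,\qquad\hbox{where}\quad
k:=\lceil C\lambda\rceil,\quad\lambda:=\ell\log_2(W(w+2)).
$$
\end{theorem}
\noindent{\bf Proof:}
Split $[-w,w]^n$ into $2^{kn}$ equal cubes. Every $y$ lies within $w2^{-k}$ of one of
their centers. By Theorem \ref{lip}, every $f\in\mathcal K$ then lies within
$E+wL_n2^{-k}$ of the image under $\Phi$ of a center, and so
\begin{equation}
\label{round}
\epsilon_{kn}(\mathcal K)_X\le E+wL_n2^{-k}.
\end{equation}
Since $\lambda\ge\ell\ge1$ and $W,\ell,w\le2^\lambda$, we have $n\le(d+3)8^\lambda$ and
$wL_n\le c_0(d+1)(8L)^\lambda$. We can therefore choose $C=C(r,d,L,c_0)\ge1$ so large that
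$wL_nn^r\le2^{C\lambda/2}$, and also $2t^r\le2^{t/2}$ for all $t\ge C$. As
$k\ge C\lambda\ge C$, this gives
$$
wL_n2^{-k}\le n^{-r}2^{-k/2}\le\tfrac12(kn)^{-r}\le\tfrac12\,\epsilon_{kn}(\mathcal K)_X,
$$
and the theorem follows from (\ref{round}).
\hfill$\Box$

\bigskip
The theorem of Petrova and Wojtaszczyk is now obtained by substitution. To state it, let
$$
N:=\begin{cases}
n\ell\log_2(W(w+1)),&\ell>1,\\
n\log_2(n(w+1)),&\ell=1.
\end{cases}
$$
The estimates involve powers of $\log_2N$, so they are understood for $N\ge2$. This holds
automatically if $W\ge2$, or $w\ge1$, or $\ell=1$.

\begin{theorem}[{\cite[Theorem 4.1]{PW3}}]
\label{main}
Let $\mathcal K\subset X$ be compact and let $\sigma$ be Lipschitz. The following hold
uniformly over all $W,\ell\ge1$ and $w>0$ with $N\ge2$.
\begin{itemize}
\item If $\alpha>0$, $\beta\in\mathbb R$ and
$\epsilon_m(\mathcal K)_X\gtrsim m^{-\alpha}[\log_2m]^\beta$ for $m\ge2$, then
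$$
E(\mathcal K,\Sigma(W,\ell,\sigma;w))_X\gtrsim
\begin{cases}
\dfrac1{n^\alpha\ell^\alpha}\cdot
\dfrac{[\log_2(n\ell\log_2(W(w+1)))]^\beta}{[\log_2(W(w+1))]^\alpha},&\ell>1,\\[3ex]
\dfrac1{n^\alpha}\cdot
\dfrac{[\log_2(n\log_2(n(w+1)))]^\beta}{[\log_2(n(w+1))]^\alpha},&\ell=1.
\end{cases}
$$
\item If $\alpha>0$ and $\epsilon_m(\mathcal K)_X\gtrsim[\log_2m]^{-\alpha}$ for $m\ge2$,
then
$$
E(\mathcal K,\Sigma(W,\ell,\sigma;w))_X\gtrsim
\begin{cases}
[\log_2(n\ell\log_2(W(w+1)))]^{-\alpha},&\ell>1,\\[1ex]
[\log_2(n\log_2(n(w+1)))]^{-\alpha},&\ell=1.
\end{cases}
$$
\end{itemize}
\end{theorem}
\noindent{\bf Proof:}
For $t\ge2$, let $\psi(t)$ be $t^{-\alpha}[\log_2t]^\beta$ or $[\log_2t]^{-\alpha}$,
respectively. All four estimates say that $E\gtrsim\psi(N)$. Since
$\psi(t)\gtrsim t^{-\alpha-1}$, the hypothesis of Theorem \ref{half} holds for large $r$.
Since $\psi(t)\asymp\psi(t')$ whenever $t\asymp t'$, we obtain
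$$
E\ge\tfrac12\,\epsilon_{kn}(\mathcal K)_X\gtrsim\psi(kn)\asymp\psi(n\lambda)\asymp\psi(N),
$$
provided that $N\asymp n\lambda$. For $\ell=1$ this is true because $2W\le n\le(d+3)W$.
For $\ell>1$ it is true when $W\ge2$ or $w\ge w_0$, for any fixed $w_0>0$, because then
$\log_2(W(w+1))\asymp\log_2(W(w+2))$.

In the remaining degenerate case, $W=1$ and $w<w_0$, the error does not decay at all if
$w_0$ is small. Indeed, for $w_0\le1/(4L)$ the first inequality in (\ref{step}) gives
$\Lip(v)\le1+L+M/2$, so all pre-activations are $D$-Lipschitz with $D:=d+2L+1$. Every
output then has norm at most $c_0Dw_0$ in $X$. Choosing $w_0$ so that this is at most
$\frac12\epsilon_0(\mathcal K)_X$, we get
$E\ge\frac12\epsilon_0(\mathcal K)_X\gtrsim\psi(N)$, since $\epsilon_0(\mathcal K)_X>0$ and
$\psi$ is bounded.
\hfill$\Box$

\begin{remark}
In {\rm\cite{PW3}}, the numerator of the first estimate for $\ell=1$ is printed with
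$N':=n\log_2(nw)$ in place of $N$, although the derivation there yields $N$. The two forms
are equivalent as soon as $nw\ge2$, because then $N'\le N\le N'+n\log_2n\le(N')^2$.
\end{remark}

\end{document}
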